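# An Intermediate Critical Phase in the Weakly Measured Three-State Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that weak bond-energy measurements drive the critical two-dimensional three-state Potts model to a new fixed point, between the unmeasured point and the *higher* Nishimori point. Simulations have not resolved it. We prove that an intermediate critical phase exists on the square lattice. Let $G=r^{-4/15+o(1)}$ be the unmeasured spin correlator at distance $r$. Suppose each bond is probed independently by a measurement that sees only whether its spins agree, with strength $0<\chi^2<\sqrt3$. Then the Edwards–Anderson correlator lies, up to constants, between $G^2r^{\eta}$ and $Gr^{-\eta}$, where $\eta>0$ does not depend on the measurement. The lower bound also holds for the Gaussian and discrete protocols of Patil *et al.*, which see the orientation of domain walls. For these protocols we obtain the weaker upper bound $G$, in explicit ranges of strength. In all these cases the exponent of the $n$th moment is at most $C(\log n)^2$, so the correlations are multifractal, including at the higher Nishimori point. The lower bounds use a recent preprint establishing the thermal exponent of the unmeasured model.

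## I. Introduction

Measuring a deformed toric code is equivalent to a classical inference problem. One draws a spin configuration from a Gibbs measure, observes its bonds through a noisy channel, and asks what the record says about distant spins [1–3]. The posterior is a disordered magnet whose couplings inherit the correlations of the measured state. When that state is critical, the posterior can have critical exponents of its own.

For the three-state Potts model, or the $\mathbb Z_3$ toric code, Patil, Pütz, Mukherjee, Zhu, Trebst and Ludwig [1] describe the following picture along the critical line. The unmeasured point $P$ has Edwards–Anderson (EA) scaling dimension $X_2=4/15$. At the *higher* Nishimori point $N^{(2)}$, a gauge symmetry first found for the Ising model [4,5] gives $X_2=2/15$. All measurement strengths in between should flow to a third fixed point $L^{(1)}$, predicted by Nahum and Jacobsen [2], with $X_2\approx0.158$.

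The prediction of $L^{(1)}$ comes from the Harris criterion [6] and a replica expansion in $q-2$ [7], evaluated at $q-2=1$. The simulations of Ref. [1] show a drifting effective exponent and do not resolve this fixed point. The closest rigorous results we know of concern independent disorder. They include an inequality for the correlation-length exponent [8], and stability results when the disorder vanishes as the system grows [9]. Neither shows that a spin exponent changes.

Here we prove, without replicas or expansions, that a whole interval of measurement strengths has critical behavior different from both $P$ and $N^{(2)}$.

### Summary of Results

We work with the critical three-state Potts model on $\mathbb Z^2$, whose spins $\omega_i$ are cube roots of unity. Each oriented bond $e=\langle ij\rangle$ independently produces an outcome $m_e$ with law $W(\cdot\,|\,g_e)$, where $g_e=\omega_i\omega_j^{-1}$. For two sites at distance $r=|x-y|_\infty\ge2$, put

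$$
G=\langle\omega_x\omega_y^{-1}\rangle,\qquad M_n=\overline{\big|\langle\omega_x\omega_y^{-1}\rangle_{\vec m}\big|^n}.
$$

The overline averages over records, and $M_2$ is the EA correlator. We consider three families of protocols.

* An *energy protocol* has $W(\cdot|1)=W_1$, and $W(\cdot|g)=W_0$ for both $g\neq1$. Its strength is $\chi^2=\int(dW_0/dW_1-1)^2\,dW_1$, taken to be infinite if the density does not exist.
* The *Gaussian protocol* of Ref. [1] has $m\in\mathbb C$, with density proportional to $e^{-\Delta|m-g|^2}$.
* The *discrete protocol* of Ref. [1] returns $g$ with probability $(1+2\gamma)/3$, and each other value with probability $(1-\gamma)/3$.

Call a protocol *informative* if some function $\tau(m)\in[0,1]$ has mean $\tau_1$ when $g=1$, and a common mean $\tau_0\ne\tau_1$ for both $g\neq1$. All three families are informative at every nonzero strength. For the last two, take $\tau=\mathbf 1\{\operatorname{Re}m>1/4\}$ and $\tau=\mathbf 1\{m=1\}$.

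**Theorem 1.** *There are absolute constants $c,\eta>0$ such that every informative protocol satisfies*

$$M_2\ge c\,G^2\,(r/\ell_*)^{\eta},$$

*where $\ell_*<\infty$ depends only on the protocol.*

For weak Gaussian measurements the proof gives $\ell_*=\Delta^{-5/2+o(1)}$, the crossover length estimated in Ref. [1].

**Theorem 2.** *There is an absolute constant $\eta>0$ such that every energy protocol with $\chi^2<\sqrt3$ satisfies*

$$M_2\le C\,G\,r^{-\eta},$$

*where $C$ depends only on $\chi^2$.*

Let $X_n^-$ and $X_n^+$ be the lower and upper limits of $-\log M_n/(2\log r)$ as $r\to\infty$. Since $G=r^{-4/15+o(1)}$, the two theorems give our main result: for every energy protocol with $0<\chi^2<\sqrt3$,

$$
\frac2{15}+\frac\eta2\;\le\;X_2^-\;\le\;X_2^+\;\le\;\frac4{15}-\frac\eta2 .\tag{1}
$$

For example, Eq. (1) holds if each bond reports whether its spins agree and is correct with any fixed probability in $(0.5,\,0.774]$. Neither endpoint of the range of $\chi^2$ can be included. At $\chi^2=0$ we have $M_2=G^2$, and revealing the Fortuin–Kasteleyn (FK) bonds is an energy protocol with $\chi^2=\sqrt3$ and $M_2=G$. Because $\eta$ is absolute, the exponent jumps as soon as the measurement is switched on.

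**Theorem 3.** *There is an absolute constant $C$ such that, for every informative protocol and every $n\ge2$,*

$$X_n^+\le C(\log n)^2 .$$

For the protocols that see orientations, we complement these lower bounds on $M_n$ with an upper bound from gauge symmetry. Its Gaussian case is the identity of Ref. [1] combined with monotonicity in $\Delta$.

**Proposition 4.** *For the Gaussian protocol with $\Delta\le\beta_c=\frac13\ln(1+\sqrt3)$, and for the discrete protocol with $\gamma\le0.343$, one has $M_2\le G$.*

In these ranges, at nonzero strength, the EA correlator therefore lies between two power laws and does not have the unmeasured exponent. Moreover $X_2^->0$ while $X_n^+/n\to0$, so the spectrum of exponents is not linear in $n$. At $N^{(2)}$, Theorem 3 replaces the linear bound $X_{2n}\le 2n/15$ of Ref. [1] by a polylogarithmic one.

Several of the ideas have precedents. The change of measure in Sec. III is in the spirit of Ref. [8]. The comparison of channels one bond at a time in Sec. IV follows the information-percolation method [10]. The FK measurement and its instability were discussed nonrigorously in Ref. [2], and resampling of pivotal points was used in the continuum in Ref. [11].

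## II. Learning Setup

### A. Bayesian inference and the toric code

The prior has weight $\prod_e\exp(3\beta_c\delta_{g_e,1})$, and its infinite-volume Gibbs measure is unique [12]. We define $\langle\,\cdot\,\rangle_{\vec m}$ as conditional expectation given the whole record. By Jensen's inequality, discarding or randomly processing outcomes cannot increase $M_n$ for $n\ge1$.

Under the duality in Sec. II B of Ref. [1], $\langle\omega_x\omega_y^{-1}\rangle_{\vec m}$ is the expectation of an open $\hat Z$ string in the critically deformed $\mathbb Z_3$ toric code after measurement. Our bounds thus describe its Born-averaged moments.

### B. Random-cluster representation

Let $b\in\{0,1\}^E$ be the critical FK configuration, with law $\phi$ and edge parameter $p=\sqrt3/(1+\sqrt3)$. Given the spins, the $b_e$ are independent with means $p\,\delta_{g_e,1}$. Given $b$, the clusters are colored independently and uniformly. Hence

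$$
\mathbb E[\omega_x\omega_y^{-1}\,|\,b]=\mathbf 1_A,\qquad A=\{x\leftrightarrow y\},\qquad G=\phi[A].\tag{2}
$$

We freely use the FKG inequality, the domain Markov property, monotonicity in boundary conditions and edge weights, finite energy, and planar duality [13].

Write $\Lambda_R=[-R,R]^2$, and let $\Lambda_R(z)$ be its translate. Let $\mathrm{Ann}(R,R')$ be the set of edges with both endpoints in $\{R\le|z|_\infty\le R'\}$. Unless stated otherwise, $c,C$ and the constants in $\asymp$ are absolute, and may change from line to line.

For $\theta\in\mathbb R$, let $\phi_\theta$ be the FK measure in which an open edge has weight $\sqrt3\,e^\theta$. Duality exchanges $\theta$ and $-\theta$. For a finitely supported field $\boldsymbol\theta=(\theta_e)$, let $\phi_{\boldsymbol\theta}\propto e^{\boldsymbol\theta\cdot b}\phi$. The mixing rate is

$$d_\theta(R)=\phi^{\rm wired}_{\Lambda_R,\theta}[b_e]-\phi^{\rm free}_{\Lambda_R,\theta}[b_e],\qquad d=d_0,$$

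where $e$ is an edge at the origin.

### C. Known results for the unmeasured model

**(F1) Crossings and mixing** ([12]; [14], Sec. 2). At criticality, a rectangle of given aspect ratio is crossed by an open path with probability bounded below. The bound is uniform in boundary conditions imposed at a distance proportional to the size of the rectangle. The same holds for dual paths. Also $\phi[E\cap F]\asymp\phi[E]\phi[F]$ if $E$ depends on edges in $\Lambda_R$ and $F$ on edges in $\{|z|_\infty\ge2R\}$.

**(F2) Scaling relations** ([14], Theorems 1.3, 1.6, 1.11 and 2.1). For $0<|\theta|\le1$ there is a characteristic length $L=L(\theta)$, comparable to the correlation length $\xi(\theta)$. At scales $R\le L$, the crossing bounds hold for $\phi_\theta$ and $d_\theta(R)\asymp d(R)$. Furthermore,

$$|\theta|L^2d(L)\asymp1,\qquad 0\le\partial_\theta\phi_\theta[b_e]\le C\sum_{\ell\le L}\ell\,d(\ell)^2 .$$

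**(F3) Exponents** ([15], Theorem 1.1 and Corollary 1.3, with the quasi-multiplicativity of [14]). One has $G=r^{-4/15+o(1)}$. As $R/\ell\to\infty$, one has $d(R)/d(\ell)=(\ell/R)^{4/5+o(1)}$ uniformly in $\ell\ge1$. In particular,

$$c(\ell/R)^{0.9}\le d(R)/d(\ell)\le C(\ell/R)^{0.7},\qquad1\le\ell\le R.\tag{3}$$

**(F4) Four arms** ([16], Sec. 6). Let $\pi_4(\ell,R)$ be the probability of four alternating open and dual arms from scale $\ell$ to scale $R$. It is quasi-multiplicative, and the arms can be separated and localized at constant cost. For some $\zeta>0$, it satisfies $\pi_4(\ell,R)\ge c(\ell/R)^{2-\zeta}$.

Reference [15] is a recent preprint, which builds on the convergence of FK loops to the conformal loop ensemble [17]. Theorem 2 and Proposition 4 do not use it.

### D. Decomposition into scales

Take $x=0$. For a power of two $R\geq 2$ with $64R<r$, set

$$U=\mathrm{Ann}(4R,16R),\qquad V=\mathrm{Ann}(R,64R).$$

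Let $\mathcal F$ be generated by the bonds outside $V$. Let $H$ be the event that an open path in $U$ joins its two boundaries.

**Lemma 5.** *If $F\ge0$ depends only on the bonds in $U$, then*

$$\phi[F|\mathcal F]\ge c\,\phi[F],\qquad \phi[F\mathbf 1_A|\mathcal F]\le C\,\phi[F\mathbf 1_H]\,\phi[A|\mathcal F].$$

*Proof.* Let $\mathcal F'\supset\mathcal F$ be generated by the bonds outside $\mathrm{Ann}(2R,32R)$. Applying the mixing bound on each side of $U$ gives $\phi[F|\mathcal F']\asymp\phi[F]$. This proves the first inequality.

The increasing event $A'=\{0\leftrightarrow\partial\Lambda_{2R},\ y\leftrightarrow\partial\Lambda_{32R}\}$ belongs to $\mathcal F'$, and $A\subset A'\cap H$. Therefore

$$\phi[F\mathbf 1_A|\mathcal F]\le C\phi[F\mathbf 1_H]\,\phi[A'|\mathcal F].$$

Let $O$ be the event that $\mathrm{Ann}(3R/2,2R)$ and $\mathrm{Ann}(32R,48R)$ contain open circuits around $0$ that are joined by an open path. Then $A'\cap O\subset A$, and $\phi[O|\mathcal F]\ge c$ by (F1). The FKG inequality gives $\phi[A|\mathcal F]\ge c\,\phi[A'|\mathcal F]$. ∎

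We use the scales $R_j=128^jR_0$ with $64R_j<r$. Their annuli $V_j$ are disjoint, and their number is $J\ge\log_{128}(r/R_0)-1$.

Suppose $F_j\in[0,1]$ depends on the bonds in $U_j$, and let $\alpha_j\in[0,1]$. Each $F_i$ with $i\ne j$ is $\mathcal F_j$-measurable. Conditioning successively, we find for any event $E$ that

$$
\phi[F_j\mathbf 1_E|\mathcal F_j]\ge\alpha_j\phi[E|\mathcal F_j]\ \text{ for all }j
\quad\Longrightarrow\quad
\phi\Big[\mathbf 1_E\prod_j(1-F_j)\Big]\le\phi[E]\prod_j(1-\alpha_j).\tag{4}
$$

The same implication holds with both inequalities reversed.

## III. Relevance of Weak Measurements

Reweighting the record changes the temperature of the hidden configuration. Because the correlation-length exponent is below $1$, the cost of doing so is bounded per correlation area at large scales, however weak the measurement. The record can therefore identify regions that are very likely ordered, or very likely disordered, at every large scale.

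### A. Reduction to a binary record

Fix an informative protocol and let $\kappa=\min(|\tau_1-\tau_0|,1/2)$. From each outcome $m_e$, generate a sign $Y_e=\pm1$ with mean

$$\kappa p\,\frac{\tau(m_e)-\tau_0}{\tau_1-\tau_0}\in[-1,1].$$

Given the spins, these signs are independent with means $\kappa p\,\delta_{g_e,1}$. The same joint law of spins and signs results if we instead generate the $Y_e$ independently from the FK bonds, with means $\kappa b_e$. We use this second construction throughout the section. By Eq. (2) and Jensen's inequality,

$$M_n\ge\mathbb E[Q^n],\qquad Q=\mathbb P(A\,|\,Y).\tag{5}$$

### B. Changing the temperature by reweighting the record

Define $t_\ell=1/(\ell^2d(\ell))$, the temperature shift that produces a correlation length of order $\ell$. By (F3), $t_{2\ell}\asymp t_\ell$ and

$$\ell\,t_\ell=\ell^{-1/5+o(1)}\to0 .\tag{6}$$

Equation (6) is the form in which the Harris criterion enters. The following consequences of (F1)–(F3) are derived in Appendix A.

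**Lemma 6.** *For all sufficiently large $\ell$:*

*(a) For fixed $K$, if $|\theta_f|\le Kt_\ell$ on $\Lambda_\ell(e)$, then $|\phi_{\boldsymbol\theta}[b_e]-\phi[b_e]|\le C_Kd(\ell)$.*

*(b) If $\theta_f\le-t_\ell$ on $\Lambda_{4R}(z)$, then $\phi_{\boldsymbol\theta}[\Lambda_R(z)\leftrightarrow\partial\Lambda_{2R}(z)]\le Ce^{-cR/\ell}$. If $\theta_f\ge t_\ell$ there, the same bound holds for dual connections.*

Choose a power of two $\ell_*\ge4$ beyond which Lemma 6 applies, with the fixed values of $K$ used below, and $\ell t_\ell\le\kappa$. By Eq. (6), we may take $\ell_*=\kappa^{-5+o(1)}$ as $\kappa\to0$. For weak Gaussian measurements, $\kappa\asymp\sqrt\Delta$.

**Lemma 7.** *Let $\boldsymbol\theta$ be finitely supported, with $|\theta_e|\le\kappa/4$. There is a positive function $D$ of the signs $Y_e$ on its support such that $\mathbb E[DF(b)]=\phi_{\boldsymbol\theta}[F]$ for all bounded $F$, and*

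$$\log\mathbb E[D^2]\le\sum_e\Big(8\kappa^{-2}\theta_e^2+\theta_e\big(\phi_{2\boldsymbol\theta}[b_e]-\phi[b_e]\big)\Big).\tag{7}$$

*Proof.* Put $h_e=(e^{\theta_e}-1)/\kappa$, so that $|h_e|\le2|\theta_e|/\kappa\le1/2$. Put $\Psi(s)=\log\phi[e^{s\boldsymbol\theta\cdot b}]$ and

$$D=e^{-\Psi(1)}\prod_e(1+h_eY_e).$$

The first claim follows from $\mathbb E[1+h_eY_e|b]=1+\kappa h_eb_e=e^{\theta_eb_e}$. Since $2\kappa|h_e|\le1/2$, we also have

$$\mathbb E[(1+h_eY_e)^2|b]=1+h_e^2+2\kappa h_eb_e\le(1+2h_e^2)\,e^{2\theta_eb_e}.$$

Thus $\log\mathbb E[D^2]\le2\sum_e h_e^2+\Psi(2)-2\Psi(1)$. Convexity and $\Psi(0)=0$ give $\Psi(2)-2\Psi(1)\le\Psi'(2)-\Psi'(0)$, which proves Eq. (7). ∎

Suppose $|\theta_e|=t_\ell$ with $\ell\ge\ell_*$, and $|\theta_f|\le Ct_\ell$ on $\Lambda_\ell(e)$. By Lemma 6(a), the contribution of $e$ to Eq. (7) is at most

$$8\ell^{-2}+Ct_\ell d(\ell)\le C\ell^{-2}.\tag{8}$$

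The constant does not depend on $\kappa$.

### C. The Edwards–Anderson correlator: proof of Theorem 1

We first build a test at one scale. Let $k$ be a large power of two, and let $R=k\ell$ with $\ell\ge\ell_*$ a power of two. Apply Lemma 7 with $\theta_e=-t_\ell$ on $U$ and $\theta_e=0$ elsewhere. By Eq. (8),

$$\mathbb E[D^2]\le B:=e^{Ck^2}.$$

On $H$, one of boundedly many annuli $\Lambda_{2R}(z)\setminus\Lambda_R(z)$ with $z\in\partial\Lambda_{10R}$ is crossed by an open path. Each box $\Lambda_{4R}(z)$ lies in $U$, so Lemma 6(b) gives $\mathbb E[D\mathbf 1_H]\le Ce^{-ck}$. Define

$$f=\frac{D}{2B}\,\mathbf 1\{D\le2B\}\in[0,1],\qquad\mu=\mathbb E f .$$

Since $\mathbb ED=1$ and $\mathbb E[D\mathbf 1\{D>2B\}]\le1/2$, we obtain

$$\mu\ge\frac1{4B},\qquad\mathbb E[f\mathbf 1_H]\le Ce^{-ck}\mu .\tag{9}$$

So the test $f$ responds with probability bounded below, and when it does, the annulus is very unlikely to be crossed.

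Now take $R_0=k\ell_*$ and construct such a test $f_j$ at each scale $R_j$. Set $T=\prod_j(1-f_j)$ and $F_j=\mathbb E[f_j|b]$. The tests are independent given $b$, so $\mathbb E[T|b]=\prod_j(1-F_j)$. Lemma 5 and Eqs. (4) and (9) give

$$
\mathbb E[T^2]\le\mathbb E[T]\le\prod_j(1-c_0\mu_j),\qquad
\mathbb E[T\mathbf 1_A]\ge G\prod_j\big(1-Ce^{-ck}\mu_j\big).
$$

Here $c_0\in(0,1)$, $c$ and $C$ do not depend on $k$. Fix $k$ so that $Ce^{-ck}\le c_0/4$. Since $T$ is a function of $Y$, the Cauchy–Schwarz inequality yields

$$
\mathbb E[Q^2]\ge\frac{\mathbb E[T\mathbf 1_A]^2}{\mathbb E[T^2]}
\ge G^2\prod_j\frac{1-c_0\mu_j/2}{1-c_0\mu_j}
\ge G^2\Big(1+\frac{c_0}{8B}\Big)^{J}.
$$

Both $k$ and $B$ are now absolute constants, and $J\ge\log_{128}(r/k\ell_*)-1$. Equation (5) completes the proof. ∎

### D. Higher moments: proof of Theorem 3

We now cool the system, so that the local correlation length is a fraction $1/k$ of the distance to the nearer of $x$ and $y$.

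Let $k\ge32$ be a large power of two, let $R_0=k\ell_*$, and assume $r\geq 32R_0$. Put $\rho(z)=\min(|z-x|_\infty,|z-y|_\infty)$, evaluated on edges at their midpoints. For each power of two $R\in[R_0,r]$, set

$$\theta_e=t_{R/k}\qquad\text{on the shell }R\le\rho(e)<2R.$$

Set $\theta_e=0$ elsewhere. A shell contains at most $CR^2$ edges. The box $\Lambda_{R/k}(e)$ around one of them meets no shell other than its own and the two adjacent ones. By Eq. (8),

$$\mathbb E[D^2]\le r^{Ck^2}.\tag{10}$$

Suppose that all edges in $\Lambda_{8R_0}(x)\cup\Lambda_{8R_0}(y)$ are open but $A$ fails. Then a dual circuit separates $x$ from $y$. It meets the segment $[x,y]$ at a point $z$ with $\rho(z)\ge8R_0$. Since it surrounds $x$ or $y$, it reaches distance at least $\rho(z)$ from $z$.

Let $R$ be the power of two with $R\le\rho(z)<2R$. We can choose $z'$ within distance $R/32$ of $z$, from a deterministic set of at most $C$ lattice points for each $R$. The circuit connects $\Lambda_{R/16}(z')$ to $\partial\Lambda_{R/8}(z')$. The box $\Lambda_{R/4}(z')$ lies in three consecutive shells, so by Lemma 6(b) this dual connection has probability at most $Ce^{-ck}$.

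There are at most $C\log r$ such connections to exclude. The FKG inequality gives

$$\mathbb E[DQ]=\phi_{\boldsymbol\theta}[A]\ge c(R_0)\,r^{-Ce^{-ck}}.\tag{11}$$

For $n\ge2$, Jensen's inequality under the probability density $D$, followed by Cauchy–Schwarz, gives

$$\mathbb E[DQ]^{n/2}\le\mathbb E[DQ^{n/2}]\le\mathbb E[D^2]^{1/2}\,\mathbb E[Q^n]^{1/2}.$$

Combining this with Eqs. (5), (10) and (11), we get $2X_n^+\le Cne^{-ck}+Ck^2$. Taking $k$ to be of the order of a large multiple of $\log n$ proves the theorem. ∎

## IV. Separation from the Higher Nishimori Exponent

If all FK bonds are revealed, then $M_2=G$. We show that an energy protocol with $\chi^2<\sqrt3$ gives no larger $M_2$ than revealing the FK bonds with a positive fraction erased. We then show that erased pivotal bonds cost a constant factor at every large scale.

### A. The most informative protocol of a given strength

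Let $a=\chi^2/(1+\chi^2)$. Then $\chi^2<\sqrt3$ is equivalent to $a<p$. Let $S$ contain each edge independently with probability $\epsilon=1-a/p>0$, independently of the spins and of $b$.

**Lemma 8.** $M_2\le\mathbb E\big[\mathbb P(A\,|\,S,b_{S^c})^2\big]$.

*Proof.* The record $b_e\mathbf 1\{e\notin S\}$ is itself an energy protocol. It outputs $1$ with probability $a$ if $g_e=1$, and never otherwise. By Eq. (2), it suffices to show that replacing $W$ by this protocol does not decrease $M_2$. By martingale convergence, we may restrict to finitely many measured bonds and make the replacement one bond at a time.

Fix $e$ and condition on all other outcomes. Let $1-t$ be the conditional probability that $g_e=1$. If $t\in\{0,1\}$, the outcome at $e$ carries no information. Otherwise, let $v$ be the difference between the conditional means of $\omega_x\omega_y^{-1}$ given $g_e=1$ and given $g_e\ne1$. By Bayes' rule, observing $m_e$ raises the expected squared modulus of the posterior mean by

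$$|v|^2t^2(1-t)^2\int\psi(Z)\,dW_1,\qquad \psi(z)=\frac{z^2}{1+tz},\qquad Z=\frac{dW_0}{dW_1}-1.$$

Under $W_1$, the variable $Z\ge-1$ has mean $0$ and second moment $\chi^2$. For the replacement protocol, $Z$ has the same two moments and takes only the values $-1$ and $\chi^2$.

Let $\psi_2$ be the quadratic polynomial that agrees with $\psi$ at $-1$, and agrees with it to first order at $\chi^2$. On $[-1,\infty)$ we have $\psi'''(z)=-6t/(1+tz)^4<0$. The interpolation remainder formula then gives, for some $z'\ge-1$,

$$\psi(z)-\psi_2(z)=\tfrac16\psi'''(z')\,(z+1)(z-\chi^2)^2\le0 .$$

The integral of $\psi_2(Z)$ is the same for both protocols. For the replacement protocol it equals the integral of $\psi(Z)$. The replacement therefore has at least as large a gain. ∎

### B. Marking one pivotal bond at each scale

Fix a scale $R$. Let $\Gamma^-$ be the outermost open circuit around $0$ in $\mathrm{Ann}(4R,5R)$, and $\Gamma^+$ the innermost one in $\mathrm{Ann}(15R,16R)$. Let $\mathcal C$ be the event that both exist and are joined by an open path.

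Let $\mathrm{Piv}$ be the set of edges of the box $\Lambda_R((10R,0))$ that are pivotal for $\mathcal C$. Changing edges in this box does not change $\Gamma^\pm$. If $A$ occurs, every edge of $\mathrm{Piv}$ is open.

Write $\pi_4(R)=\pi_4(1,R)$. The standard arm estimates that follow from (F1) and (F4) are

$$
\phi[e\in\mathrm{Piv}]\asymp\pi_4(R),\qquad
\phi[e,f\in\mathrm{Piv}]\le C\pi_4(R)^2\Big(\frac R{|e-f|}\Big)^{2-\zeta}\quad(e\ne f).\tag{12}
$$

Indeed, a pivotal edge has four alternating arms to distance $R$. Conversely, given four separated arms, one can at constant cost join the two dual arms around the origin and attach the two open arms to open circuits in the two thin annuli. Two pivotal edges at distance $\ell$ each have four arms to distance $\ell/4$, and the pair has four arms from scale $2\ell$ to scale $R$. Mixing and quasi-multiplicativity bound this probability by $C\pi_4(R)^2/\pi_4(\ell\wedge R,R)$, which gives the second estimate.

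Put $N=|\mathrm{Piv}\cap S|$ and $\lambda=\epsilon R^2\pi_4(R)$. By (F4), $\lambda\ge1$ for all $R\ge R_0(\epsilon)$. For these scales, summing Eq. (12) gives

$$\mathbb EN\ge c\lambda,\qquad\mathbb EN^2\le C\lambda^2,$$

with constants independent of $\epsilon$.

Call $e$ *eligible* if $e\in\mathrm{Piv}\cap S$ and $N\le K\lambda$ holds for *both* values of $b_e$. Eligibility of $e$ does not depend on $b_e$. By finite energy, the expected number of ineligible edges in $\mathrm{Piv}\cap S$ is at most

$$C\,\mathbb E[N\mathbf 1\{N>K\lambda\}]\le C\lambda/K.$$

For a large absolute constant $K$, the expected number of eligible edges is thus at least $c\lambda$. Their number never exceeds $K\lambda$.

Given $(b,S)$, we can therefore mark at most one edge, choosing each eligible edge with probability exactly $1/(K\lambda)$. Let $s(b)$ be the probability that some edge is marked, averaged over $S$.

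**Lemma 9.** *For $R\ge R_0(\epsilon)$, one has $\phi[s\mathbf 1_A|\mathcal F]\ge c\,\phi[A|\mathcal F]$, with $c$ independent of $\epsilon$.*

*Proof.* Given all other bonds, an eligible edge is open with probability at least $c$, and in that case $\mathcal C$ occurs. Hence $\phi[s\mathbf 1_{\mathcal C}]\ge c$. Lemma 5 then gives $\phi[s\mathbf 1_{\mathcal C}|\mathcal F]\ge c$.

Condition further on the circuits $\Gamma^\pm$ and on the bonds between them. This determines $s\mathbf 1_{\mathcal C}$. By the choice of outermost and innermost circuits, it reveals no further bond strictly inside $\Gamma^-$ or strictly outside $\Gamma^+$.

On $\mathcal C$, the two circuits are wired together. The law of the remaining bonds, and whether they produce $A$, are then the same as if every bond on and between the circuits were open. By the FKG inequality, the conditional probability of $A$ is at least $\phi[A|\mathcal F]$. Thus

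$$\phi[s\mathbf 1_A|\mathcal F]\ge\phi[s\mathbf 1_{\mathcal C}|\mathcal F]\;\phi[A|\mathcal F]\ge c\,\phi[A|\mathcal F].\qquad∎$$

### C. Proof of Theorem 2

Mark edges at the scales $R_j=128^jR_0(\epsilon)$, independently given $(b,S)$. Let $\mathcal T\subset S$ be the set of marked edges. Give the observer the larger $\sigma$-field

$$\mathcal G=\sigma(S,\mathcal T,b_{\mathcal T^c}).$$

For any fixed set $I$, the probability $\mathbb P(\mathcal T=I\,|\,b,S)$ does not depend on $b_I$. This holds because $I$ can contain at most one edge at each scale, and the probability of marking that edge does not depend on its state.

Consequently, given $\mathcal G$, the marked bonds have the ordinary FK conditional law given the other bonds. Under this law, each is open with probability at most $p$, whatever the states of the rest. The event $A$ requires all of them to be open, so

$$\mathbb P(A|\mathcal G)\le p^{|\mathcal T|}.$$

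By Lemma 8, Jensen's inequality, Lemma 9 and Eq. (4),

$$
M_2\le\mathbb E\big[\mathbf 1_A\,\mathbb P(A|\mathcal G)\big]
\le\mathbb E\big[\mathbf 1_A\,p^{|\mathcal T|}\big]
=\phi\Big[\mathbf 1_A\prod_j\big(1-(1-p)s_j\big)\Big]
\le G\,(1-c)^J .
$$

Here $c$ is absolute and $J\ge\log_{128}(r/R_0(\epsilon))-1$. This proves the theorem. ∎

## V. Discussion and Outlook

The intermediate phase results from two properties of the unmeasured model. Its energy operator has dimension less than $1$, so an arbitrarily weak record detects fluctuations toward order and disorder at all large scales. Its four-arm exponent is less than $2$, so an arbitrarily small rate of erasure hides bonds on which long connections depend. In both proofs the measurement strength determines only the scale at which the effect begins. This is why the gaps in Eq. (1) are uniform.

The fixed-point picture predicts more than we have proved. We have not shown that $X_2^-=X_2^+$, or that these exponents are constant across the phase, and our $\eta$ is not numerically useful. For the Gaussian and discrete protocols we separate the exponent from that of $P$, but not from that of $N^{(2)}$. The obstacle is that FK bonds carry no information about the orientation of domain walls, so Lemma 8 does not apply.

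The four-state model raises a different question. Its mixing-rate exponent is $1/2$ [18], so the mechanism of Sec. III is present. Its four-arm exponent is expected to equal $2$, however, and the argument of Sec. IV then fails. It would be interesting to decide whether $L^{(1)}$ and $N^{(2)}$ have different EA exponents at $q=4$.

## Appendix A: Derivation of the Near-Critical Estimates

We prove Lemma 6. By Eq. (3), for $\ell\le\ell'$,

$$c(\ell'/\ell)^{1.1}\le t_\ell/t_{\ell'}\le C(\ell'/\ell)^{1.3}.$$

By (F2), $t_{L(\theta)}\asymp|\theta|$. It follows that $L(\theta)\asymp\ell$ whenever $|\theta|\asymp t_\ell$. Using Eq. (3) again, it also follows that

$$d(L(u))\le C|u/\theta|^{1/2}\,d(L(\theta)),\qquad0<|u|\le|\theta|\le1 .$$

*Part (a).* Equation (3) gives $\sum_{j\le L}j\,d(j)^2\le CL^2d(L)^2$. By (F2), therefore, $\partial_u\phi_u[b_e]\le Cd(L(u))/|u|$. The edge density is continuous at $u=0$, because the critical measure is unique. Integrating gives

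$$|\phi_\theta[b_e]-\phi[b_e]|\le Cd(L(\theta)).$$

Take $\theta=Kt_\ell$ and $\ell'=\min(\ell,L(\theta))$, which is comparable to $\ell$ for fixed $K$. By monotonicity and (F2),

$$\phi_{\boldsymbol\theta}[b_e]\le\phi^{\rm wired}_{\Lambda_{\ell'}(e),\theta}[b_e]\le\phi_\theta[b_e]+d_\theta(\ell')\le\phi[b_e]+C_Kd(\ell).$$

The lower bound follows in the same way, with $-\theta$ and free boundary conditions.

*Part (b).* Take $\theta=-t_\ell$ and $s=\lfloor L(\theta)/4\rfloor\asymp\ell$. By (F2), an open circuit in $\mathrm{Ann}(s,2s)$ has $\phi_\theta$-probability at least $c$.

For $|z|_\infty\ge5s$, join $N$ successive translates of the event $\{\Lambda_s\leftrightarrow\Lambda_s(z)\}$ by such circuits. By the FKG inequality and the definition of the correlation length,

$$\big(c\,\phi_\theta[\Lambda_s\leftrightarrow\Lambda_s(z)]\big)^N\le\phi_\theta[\Lambda_s\leftrightarrow\Lambda_s(Nz)]\le e^{-N|z|_\infty/\xi+o(N)}.$$

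Letting $N\to\infty$ gives $\phi_\theta[\Lambda_s\leftrightarrow\Lambda_s(z)]\le Ce^{-c|z|_\infty/\ell}$.

Let $E=\{\Lambda_R\leftrightarrow\partial\Lambda_{2R}\}$. A union bound over pairs of boxes covering the two boundaries gives $\phi_\theta[E]\le Ce^{-cR/\ell}$. For $R\le10s$ this bound is trivial.

Now impose wired boundary conditions on $\Lambda_{4R}$. Given the bonds in $\Lambda_{2R}$, a dual circuit in $\Lambda_{4R}$ surrounding them has probability at least $c$, by (F1) and $\theta<0$. Given the outermost such circuit, the measure inside is free, and hence is dominated by $\phi_\theta$. Therefore

$$c\,\phi^{\rm wired}_{\Lambda_{4R},\theta}[E]\le\phi_\theta[E].$$

Monotonicity gives the claim for $\phi_{\boldsymbol\theta}$, and duality gives the claim for dual connections. ∎

## Appendix B: Derivation of the Higher Nishimori Bound

We prove Proposition 4. The gauge argument is that of Refs. [1,4,5], written without replicas.

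Call a protocol *higher Nishimori* if its outcomes are nonnegative functions $u$ on $\mathbb Z_3$ and

$$e^{3\beta_c\delta_{g,1}}\,W(du|g)\propto\nu(du)\,u(1)\,u(g),$$

where the measure $\nu$ is invariant under the shifts $u(g)\mapsto u(\Omega g)$.

In a finite box with free boundary conditions, the posterior is $Z_u^{-1}\prod_eu_e(g_e)$. Write $C_u$ for its correlator. The record has weight proportional to $Z_u\prod_eu_e(1)\,\nu(du_e)$.

Substitute $u_{ij}(g)\mapsto u_{ij}(\Omega_i\Omega_j^{-1}g)$. This preserves $\nu$ and $Z_u$, multiplies $C_u$ by $\Omega_x^{-1}\Omega_y$, and turns $\prod u_{ij}(1)$ into $\prod u_{ij}(\Omega_i\Omega_j^{-1})$. Averaging over all $\{\Omega_i\}$ gives

$$\mathbb E[C_u]=\frac{\int Z_u^2|C_u|^2\prod_e\nu(du_e)}{\int Z_u^2\prod_e\nu(du_e)}=\mathbb E|C_u|^2 .$$

The left side is the unmeasured correlator. Now retain only the outcomes on a fixed finite set of bonds, let the box grow, and then let the set grow. This gives $M_2\le G$ in infinite volume. The bound passes to every protocol obtained by randomly processing the outcomes.

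*Gaussian protocol.* At $\Delta=\beta_c$, put $z=m+1$ and $u(g)=\exp[2\Delta\operatorname{Re}(z^*g)]$. The protocol is higher Nishimori, with $\nu\propto e^{-\Delta|z|^2}d^2z$. Smaller values of $\Delta$ are obtained by adding noise.

*Discrete protocol.* Let $\delta_k$ be the indicator of $g=k$. Put $v=\sqrt3$, $t=3\gamma/(1-\gamma)$, $\alpha=v+t$ and $u_k=1+\alpha\delta_k$. The bond weight times the likelihood of $m$ is proportional to $w_m=(1+v\delta_1)(1+t\delta_m)$, and

$$w_1=u_1+vt\,\delta_1,\qquad w_m=\frac t\alpha\,u_m+\frac v\alpha\,u_1\quad(m\ne1).$$

Give each of the three functions $u_k$ the mass $\nu=t/\alpha$. This requires coefficient $t/\alpha$ for each $u_m$ with $m\neq1$, and coefficient $t(1+\alpha)/\alpha$ for $u_1$. The total coefficient of $u_1$ available above is $1+2v/\alpha$. It suffices exactly when

$$t(t+v)\le3v,$$

which holds for $\gamma\le0.343$.

Split any surplus of $u_1$ into multiples of the constant function and of $\delta_1$. The constant function is shift invariant. The other two shifts of $\delta_1$ vanish at $1$, so they can be given the same mass as $\delta_1$ without ever occurring. The resulting protocol is higher Nishimori.

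Finally, given its outcome $u$, choose $m$ with probability proportional to the coefficient of $u$ in $w_m$. This reproduces the discrete protocol. ∎
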